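# Bayesian Array Design for Point-Source Scenes: Independent Placement Is Asymptotically Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to place $N$ sensors so as to maximize the mutual information with a far-field scene of at most $K$ point sources. The sources have independent uniform phases, and the prior on their directions and strengths is arbitrary. Submodularity guarantees a fraction $1-1/e$ of the optimum. We show that, at any fixed signal-to-noise ratio, sensors drawn independently from a density come within $o(N)$ nats of the best array on an aperture $A$. This holds when $N\gg K\log 2K$, and also when $N\gg K$ and $N$ is at least of order $K\log(A/K)$. The density is taken from a finite list that does not depend on the prior, and it extends the aperture by an arbitrarily small fraction. On an aperture larger by a constant factor, the uniform density serves every prior. For a fixed number of sources we also compute the optimum, and obtain the exact exponential rate at which the best achievable angular error decays with $N$.

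## I. Introduction

Radar, sonar and radio astronomy often observe scenes made of isolated sources, using far fewer sensors than would fill the aperture. The designer usually knows something about where the sources may lie, and must decide how that knowledge should shape the array.

Shulkind, Jegelka and Wornell [1] posed this question as the maximization of mutual information under a scene prior. They showed that the objective is submodular, so that greedy selection attains a fraction $1-1/e$ of the optimum [2]. Their prior is Gaussian and describes extended scenes. They proposed point-source priors, such as determinantal processes, and robust design as subjects for further study.

Random placement is a much older method. Density-tapered and random arrays were first analyzed through their beam patterns [3], [4]. Compressed sensing later showed that random Fourier samples are optimal for sparse scenes up to constant or logarithmic factors [5]–[7]. Sharp information-theoretic limits have been proved for Gaussian measurement matrices [8], [9], and a replica formula was proposed for randomly sampled Fourier matrices [10]. These sharp results concern uniformly distributed supports. They do not say what a tailored geometry can gain from a structured prior, such as one describing formations, multipath copies or unresolved clusters. We know of no guarantee better than $1-1/e$ that covers all such priors.

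We prove that, to first order, tailoring gains nothing beyond the choice of a coarse density taper. Any array can be replaced by independent draws from its own smoothed histogram. For a general submodular function, replacing dependent choices by independent ones can cost a factor $1-1/e$, known as the correlation gap [11], [12]. For point-source scenes this gap vanishes.

The proof does not evaluate the optimum, for which we have no formula at this generality. It constructs a variable that is nearly determined both by the scene and by the data of the random array, and that predicts a new reading as well as those data do. This variable bounds the information of every competing array, and the random array meets the bound. It is an approximate common part in the sense of Gács and Körner [13]. Its construction borrows the idea of revealing a little side information [14], the small samples of the container method [15], the gradient viewpoint of [16], and McLeish's product [17].

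Section II sets up the model. Section III treats arbitrary priors, and Section IV computes the optimum for a fixed number of sources. The longer proofs are in the appendices.

## II. Problem Formulation

### A. Far-Field Sensing

Positions are measured in half wavelengths, and a direction is represented by half the sine of its angle, $\psi\in[-\frac12,\frac12]$. Write $e(u)=e^{2\pi iu}$. A scene $\beta=(\psi_k,g_k)_{k\le K}$ produces the field
$$r(x)=\sum_{k=1}^K g_k\,e(x\psi_k).$$
A sensor at $x$ reads $f=r(x)+w$, where the noise $w\sim\mathcal{CN}(0,1)$ is independent across sensors. An array $\mathcal S$ is a list of $N$ positions, with repetitions allowed.

### B. Bayesian Formulation

Throughout, the prior satisfies two conditions:

1. The phases of the $g_k$ are independent, uniform, and independent of $(\psi_k,|g_k|)_{k\le K}$.
2. The mean signal-to-noise ratio (SNR) of a sensor satisfies $\mathbb E\sum_k|g_k|^2\le P$.

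The joint law of directions and strengths is otherwise arbitrary. We assume no grid and no separation. Amplitudes may vanish, so every point process with at most $K$ points is allowed.

### C. The Cost Function

As in [1], the value of an array is $G(\mathcal S)=I(\beta;f_{\mathcal S})$, in nats. Let $G^\star$ be its supremum over arrays of $N$ sensors in $[0,A]$, where $A\ge1$. Let $G_N(\mu)$ be its mean when the $N$ positions are drawn independently from $\mu$.

A translation of the array only changes the source phases, so
$$G(\mathcal S+\tau)=G(\mathcal S).\tag{1}$$
By submodularity, each sensor adds between $0$ and $\log(1+P)$ to $G$. Coupling the positions therefore gives
$$|G_N(\mu)-G_N(\mu')|\le N\log(1+P)\,\mathrm{TV}(\mu,\mu').\tag{2}$$

## III. Array Design With an Arbitrary Prior

### A. The Correlation Gap

The *profile* of a random array is the law of the position of a uniformly chosen sensor. The positions may depend on one another in any way, but they are independent of the scene and the noise.

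**Theorem III.1.** *For every $\epsilon\in(0,1)$ and $P>0$ there is $C=C(\epsilon,P)$ such that the following holds for all $K,N,A$ and all priors. If a random array $\mathcal S$ in $[0,A]$ has a profile $\mu$ with density at most $1/(\epsilon A)$, then*
$$\mathbb E\,G(\mathcal S)\le G_N(\mu)+\epsilon N+\Delta,$$
*where*
$$\Delta=CK+\min\{\epsilon K\log(2+A/K),\;CK\log K\}.$$

By (1), a random translation smooths the profile of a deterministic array at no cost. This turns the theorem into a design rule.

**Corollary III.1.** *With a larger $C(\epsilon,P)$, the inequality*
$$G_N(\mu)\ge G^\star-\epsilon N-\Delta$$
*holds for each of the following choices of $\mu$.*

*(a) The best member of a finite list of densities on $[0,(1+\epsilon)A]$. Up to scaling by $A$, the list depends only on $\epsilon$ and $P$.*

*(b) The uniform density on $[0,LA]$, where $L=2+2\epsilon^{-1}\log(1+P)$.*

*(c) The uniform density on $[0,A]$, provided that all directions lie on the grid $A^{-1}\mathbb Z$.*

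*Proof.* Fix $\mathcal S\subset[0,A]$ and apply Theorem III.1, with $\epsilon/2$, to $\mathcal S+\tau$. Enlarging the aperture by a constant factor changes $\Delta$ by $O(K)$.

For (a), take $\tau$ uniform on $[0,\epsilon A]$. After scaling, the profile lies in the closed convex hull of the functions $\epsilon^{-1}\mathbf 1_{[u,u+\epsilon]}$, $u\in[0,1]$. This set is compact in $L^1$. Take a finite net of it and use (2).

For (b), take $\tau$ uniform on $[0,(L-1)A]$. The profile is within $1/L$ of uniform in total variation, and (2) applies again.

For (c), the field has period $A$. Take $\tau$ uniform on $[0,A]$ and reduce positions modulo $A$. The profile is then exactly uniform. ∎

The loss is an arbitrarily small multiple of $N$ in both regimes named in the abstract. The approximation ratio is then arbitrarily close to one whenever $G^\star$ is of order $N$.

By McDiarmid's inequality, a single draw falls $\epsilon N$ below $G_N(\mu)$ with probability at most $\exp(-2\epsilon^2N/\log^2(1+P))$. In cases (b) and (c), one array therefore serves exponentially many priors at once.

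### B. Grid Discretization

Fix a small $\delta>0$, and put $M=A/\delta$ and $b=P/\delta$. A *discrete scene* $X=(c_k,g_k)_{k\le K}$ has the following properties:

- The $c_k$ are integers with $|c_k|\le M$.
- The real and imaginary parts of each $g_k$ are multiples of $\delta/\sqrt K$.
- The power $\sum_k|g_k|^2$ is at most $b$ and has mean at most $P$.
- The law is unchanged when any $g_k$ changes sign.

Its field is $r(\theta)=\sum_kg_ke(c_k\theta)$, where $\theta=x/M$.

**Lemma III.1.** *Every scene can be rounded to a discrete scene so that $G(\mathcal S)$ changes by at most $\log2+o_\delta(1)N$ for all $\mathcal S\subset[0,A]$. The factor $o_\delta(1)$ depends only on $\delta$ and $P$, and tends to zero with $\delta$.*

*Proof.* See Appendix A. ∎

### C. A Common Part of the Scene and the Data

For a random variable $Z$, let $q_Z^\theta$ be the conditional law of $r(\theta)+w$ given $Z$, where $w$ is fresh noise. The next lemma is the main step. It holds for any observation of the scene.

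**Lemma III.2.** *For every $\alpha>0$ there is $C=C(\alpha,\delta,P)$ with the following property. If $X$ is a discrete scene and $U$ is jointly distributed with $X$, then there is a finite-valued $V$, jointly distributed with both, such that*
$$H(V|X)+H(V|U)\le CK+\min\{\alpha K\log(2+M/K),\;CK\log K\}\tag{3}$$
*and*
$$\int_0^1\mathbb E\,\mathrm{TV}(q^\theta_{U,V},q^\theta_V)\,d\theta\le\alpha.\tag{4}$$

*Proof.* See Appendix B. ∎

### D. Matching Bounds

We now work with a discrete scene. Let $D_n=(\theta_n,f_n)$, $n=1,\dots,N$, be the positions and readings of independent sensors with law $\mu$. Put $U=(D_1,\dots,D_N)$, and let $V$ be finite-valued and jointly distributed with $(X,U)$.

Let $D_0$ come from one more such sensor, whose position and noise are independent of $(X,U,V)$. Write $q_Z$ for the law of $D_0$ given $Z$, and put $J=I(X;D_0|V)$.

**Lemma III.3.**

*(a) Every random array with profile $\mu$ satisfies $\mathbb E\,G(\mathcal S)\le H(V)+NJ$.*

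*(b) For every $\epsilon>0$ there are $\alpha_0>0$ and $C'$, depending only on $\epsilon$ and $P$, such that $\mathbb E\,\mathrm{TV}(q_{U,V},q_V)\le\alpha_0$ implies*
$$G_N(\mu)\ge H(V)+NJ-\epsilon N-C'\big(H(V|X)+H(V|U)\big).$$

*Proof.* (a) Take $\mathcal S$ and its noise independent of $(X,U,V)$. Its readings are independent given $(X,V,\mathcal S)$, so
$$I(X;f_{\mathcal S}|\mathcal S)\le H(V)+I(X;f_{\mathcal S}|V,\mathcal S)\le H(V)+NJ.$$

(b) Put $h=H(V|X)+H(V|U)$ and $Z_n=(V,D_1,\dots,D_{n-1})$. The chain rule gives
$$
\begin{aligned}
G_N(\mu)=I(X;U)&=I(V;U)-I(V;U|X)+I(X;U|V)\\
&\ge H(V)-h+\sum_nI(X;D_n|Z_n).
\end{aligned}\tag{5}
$$

We first show that conditioning on $V$ barely disturbs the sensors. Let $\kappa_n=\mathbb E\,\mathrm{TV}(\mathrm{law}(D_n|X,Z_n),q_X)$. The corresponding relative entropies sum to $I(U;V|X)\le h$. By Pinsker's inequality, $\sum_n\kappa_n\le\sqrt{Nh}$.

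We have $q_{Z_n}=\mathbb E[q_X|Z_n]=\mathbb E[q_{U,V}|Z_n]$. Convexity and the triangle inequality therefore give
$$\mathbb E\,\mathrm{TV}(\mathrm{law}(D_n|Z_n),q_V)\le\kappa_n+\alpha_0.$$

Let $\iota=\log(dq_X/dq_V)$, so that $J=\mathbb E\,\iota(D_0)$. Let $\iota_B$ be $\iota$ clipped to $[-B,B]$. Then $\int e^{\iota_B}dq_V\le1+e^{-B}$. The variational bound for relative entropy yields
$$
\begin{aligned}
I(X;D_n|Z_n)&\ge\mathbb E\,\iota_B(D_n)+1-\mathbb E\int e^{\iota_B}\,d\,\mathrm{law}(D_n|Z_n)\\
&\ge\mathbb E\,\iota_B(D_0)-2B\kappa_n-e^{-B}-e^B(\kappa_n+\alpha_0).
\end{aligned}\tag{6}
$$

It remains to control the clipping. We have $e^\iota\le1/(\pi q_V^\theta(f))$. For any density $q$ on $\mathbb C$, Hölder's inequality gives
$$\int q^{3/4}\le\Big(\int(1+|f|^2)q\Big)^{3/4}(\pi/2)^{1/4}.$$
Hence $\mathbb E\,e^{\iota(D_0)/4}\le2+P$, and so $\mathbb E\,\iota_B(D_0)\ge J-4(2+P)e^{-B/4}$.

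Sum (6) over $n$ and substitute in (5). Choose $B$ large, then $\alpha_0$ small, and use
$$(2B+e^B)\sqrt{Nh}\le\tfrac{\epsilon}{2}N+\epsilon^{-1}(2B+e^B)^2h.\qquad∎$$

*Proof of Theorem III.1.* Choose $\delta$ so that the factor $o_\delta(1)$ in Lemma III.1 is at most $\epsilon/4$. Take $\alpha_0$ and $C'$ from Lemma III.3(b), applied with $\epsilon/2$. Apply Lemma III.2 to the data $U$ of the independent array, with $\alpha=\min\{\alpha_0\epsilon\delta,\epsilon/C'\}$.

Under $\mu$, the variable $\theta$ has density at most $1/(\epsilon\delta)$. Thus (4) implies the hypothesis of Lemma III.3(b). Subtract the two bounds of that lemma, and use (3) together with $\log(2+M/K)\le\log(2+A/K)+\log(1/\delta)$. ∎

### E. Design Example: A Dense Scene

A loss of order $K$ cannot be avoided. Let $K=N=A$ be large, let $\psi_k=k/N-\frac12$, and let the $g_k$ be independent $\mathcal{CN}(0,P/N)$. The half-wavelength array has independent readings and attains $N\log(1+P)$.

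Now draw $N$ positions independently from any density on $[0,2A]$, and divide this interval into $8N$ equal cells. The expected number of occupied cells is at most $8N(1-(1-\frac1{8N})^N)\le0.95N$. On average there are therefore $\Omega(N)$ disjoint pairs of sensors that share a cell. The two field values of such a pair have correlation at least $\cos(\pi/4)$ in modulus. By subadditivity, $G_N(\mu)\le N\log(1+P)-\Omega(K)$.

## IV. Array Design With a Fixed Number of Sources

We now fix $K$ and the strengths $|g_k|>0$. The directions have a fixed bounded joint density. Examples are independent uniform directions and rank-$K$ projection determinantal processes with bounded kernels.

Let $\Lambda$ range over the subspaces of $\mathbb R^K$ spanned by integer vectors. For $\phi$ uniform on $(\mathbb R/\mathbb Z)^K$, write $\Lambda\phi=(a\cdot\phi\bmod1)_{a\in\Lambda\cap\mathbb Z^K}$. Define
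$$J_\Lambda=I\Big(\phi;\ \sum_k|g_k|e(\phi_k)+w\ \Big|\ \Lambda\phi\Big),\qquad R^\star=\inf_{\Lambda\ne\mathbb R^K}\frac{J_\Lambda}{K-\dim\Lambda}.$$

**Theorem IV.1.** *Let $N\to\infty$ and $R>0$.*

*(a) If $N^{-1}\log A\to R$ and $\mu$ is uniform on $[0,A]$, then*
$$\lim\frac{G^\star}N=\lim\frac{G_N(\mu)}N=\inf_\Lambda\{R\dim\Lambda+J_\Lambda\}.$$

*(b) If $R<R^\star$, the uniform random array on $[0,e^{RN}]$ locates all directions to within $e^{-RN}$, up to relabeling, with probability tending to one. If $R>R^\star$, no sequence of arrays does so, whatever its aperture.*

*Proof.* See Appendix C. ∎

Thus $R^\star$ is a capacity for direction finding. For $K=1$ it is the capacity of constant-envelope signaling [18], which is strictly below the Gaussian value $\log(1+|g_1|^2)$. Coordinate subspaces give the usual multiple-access constraints. The other subspaces appear because all sources are observed through the same linear map $\psi\mapsto x\psi$. Constraints of this kind also arise when users share a linear code [19].

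## V. Concluding Remarks

When sensors sufficiently outnumber sources, prior knowledge affects the optimal array, to first order, only through a density taper. The optimum can then be approached by comparing a bounded number of tapers.

The guarantees are additive, concern a fixed SNR, and involve large constants. They do not provide an efficient estimator of the scene. We do not know whether $\Delta$ can be reduced to $CK$, or whether the factor $1+\epsilon$ in the aperture can be removed for every prior.

## Appendix A: Proof of Lemma III.1

First set all amplitudes to zero when the power exceeds $b$. This event has probability $p\le\delta$. Conditioning on its indicator shows that $G$ changes by at most
$$\log2+Np\log(1+P/p)\le\log2+N\delta\log(1+P/\delta).$$

Next let $c_k$ be the integer nearest to $M\psi_k$, and round both parts of each $g_k$ toward zero. This preserves the sign symmetry, so the errors of different sources are uncorrelated. At every $x\in[0,A]$, the mean squared change of the field is at most $\sigma^2=(2\pi^2P+4)\delta^2$.

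Let $u,u'$ be the two vectors of field values on $\mathcal S$, in either order. Split the noise as $w=w_1+w_2$, with variances $1-\sigma$ and $\sigma$. Then
$$
\begin{aligned}
I(u;u+w)&\le I(u';u'+w_1)+I(u-u';u-u'+w_2)\\
&\le I(u';u'+w)+N\log\tfrac1{1-\sigma}+N\sigma.
\end{aligned}
$$
The last step uses the Gaussian capacity bound, and the fact that adding $w_2$ increases differential entropy. ∎

## Appendix B: Proof of Lemma III.2

Norms and integrals over $\theta$ are taken on $[0,1]$. Put $F_t(\theta)=\exp(i\,\mathrm{Re}(\bar t\,r(\theta)))$ for $t\in\mathbb C$.

### A. Reduction to Characteristic Functions

It suffices to show that, for given $t_0$ and $\gamma\in(0,1)$, we can choose $V$ satisfying (3) and functions $\Phi_t$ determined by $V$ with
$$\mathbb E\min\{1,\|\mathbb E[F_t|U,V]-\Phi_t\|\}\le11\gamma\qquad(|t|\le t_0).\tag{7}$$

To see this, project the values of $\Phi_t$ onto the unit disc. Conditional expectation is the best approximation in mean square, so (7) gives
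$$\mathbb E\|\mathbb E[F_t|U,V]-\mathbb E[F_t|V]\|^2\le44\gamma.$$
This difference, multiplied by $e^{-|t|^2/4}$, is the Fourier transform of $q^\theta_{U,V}-q^\theta_V$. By Plancherel's theorem, the mean squared $L^2$ distance between these densities is small when $t_0$ is large and then $\gamma$ is small.

The mean mass of each density outside a disc of radius $s$ is at most $(1+P)/s^2$. Cauchy–Schwarz inside the disc now gives (4), with $t_0$ and $\gamma$ depending only on $\alpha$ and $P$.

We give one construction for each term of the minimum in (3). Both use the fact that there are at most $e^{CK}$ lists of at most $K$ admissible amplitudes. Indeed, the number of $z\in\mathbb Z^{2K}$ with $|z|^2\le bK/\delta^2$ is at most $e^{bK/\delta^2}(\sum_ne^{-n^2})^{2K}$.

### B. Revealing Linear Relations

Let $F_t^d$ be the Taylor polynomial of degree $d$ of the exponential defining $F_t$. Sign symmetry and Khintchine's inequality give
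$$\mathbb E(\mathrm{Re}\,\bar t r(\theta))^{2n}\le(2n-1)!!\,(t_0^2b)^n.$$
For all large $d$, independently of $K$, we therefore have $\mathbb E\|F_t-F_t^d\|^2\le\gamma^2$ and $\mathbb E\|F_t^d\|^2\le4$.

Let $\mathcal B=\{a\in\mathbb Z^K:\|a\|_1\le d\}$, so that $|\mathcal B|\le(2K+1)^d$. Expand
$$F_t^d(\theta)=\sum_{a\in\mathcal B}h_a(t,g)\,e(\theta\,a\cdot c).$$
For a subspace $\Lambda$ spanned by elements of $\mathcal B$, put
$$V_\Lambda=\big(g,\Lambda,(a\cdot c)_{a\in\Lambda\cap\mathcal B}\big).$$

Let $\rho=\log(|\mathcal B|^2/\gamma^2)+2/\gamma^2$. Among random subspaces jointly distributed with $(X,U)$, choose one for which
$$\rho\,\mathbb E\dim\Lambda-H(V_\Lambda|U)$$
is within $1$ of its supremum. Set $V=V_\Lambda$. Comparison with $\Lambda=0$ gives $H(V|U)\le\rho K+CK$. Also $H(V|X)\le H(\Lambda)\le K\log|\mathcal B|$. Both are $O(K\log2K)$.

Put $Z=(U,V)$. Let $\mathcal H$ be the set of integers that belong to $\{a\cdot c:a\in\mathcal B\}$ with conditional probability at least $\gamma^2$ given $Z$. Then $|\mathcal H|\le|\mathcal B|/\gamma^2$.

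Let $E$ be the event that $a\cdot c\in\mathcal H$ for some $a\in\mathcal B\setminus\Lambda$. On $E$, adjoin one such $a$ to $\Lambda$. This raises the first term of the objective by $\rho\Pr(E)$. It raises the entropy by at most $\log2+\Pr(E)\log(|\mathcal B|^2/\gamma^2)$. Near-maximality therefore forces $\Pr(E)\le\gamma^2$.

Let $Q$ be the projection onto frequencies in $\mathcal H$, and put $s^2=\mathbb E[\|F_t^d\|^2|Z]$. Each Fourier coefficient outside $\mathcal H$ is nonzero with conditional probability less than $\gamma^2$. Applying Cauchy–Schwarz to each coefficient gives
$$\|\mathbb E[(1-Q)F_t^d|Z]\|\le\gamma s.$$

If $a\in\Lambda\cap\mathcal B$, then $Z$ determines $a\cdot c$, so $a\cdot c\in\mathcal H$. Outside $E$ we thus have
$$QF_t^d=\Phi_t:=\sum_{a\in\Lambda\cap\mathcal B}h_a(t,g)\,e(\theta\,a\cdot c),\tag{8}$$
and this function is determined by $V$.

Let $p_Z=\Pr(E|Z)$. If $p_Z\le\frac12$, then $\|\Phi_t\|\le2s$, and hence
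$$\|\mathbb E[QF_t^d|Z]-\Phi_t\|\le\sqrt{p_Z}\,s+2p_Zs\le3\sqrt{p_Z}\,s.$$
Since $\mathbb Es^2\le4$ and $\Pr(p_Z>\frac12)\le2\gamma^2$, the left side of (7) is at most $\gamma+2\gamma+6\gamma+2\gamma^2\le11\gamma$.

### C. Revealing Sources

Put $\ell=\log(2+M/K)$ and $m=\lceil4/\alpha\rceil$. We will choose constants $\zeta,\kappa,p,\eta,C_1,K_0$, in that order. We may assume $K\ge K_0$, since otherwise the first construction costs only $CK$. In this subsection $O(\cdot)$ hides factors depending only on $b,t_0,m$.

The bound $\binom ns\le(en/s)^s$ shows that a random subset $\Sigma$ of a known $n$-element set, with $|\Sigma|\le K$, satisfies
$$H(\Sigma)\le\mathbb E|\Sigma|\log(1+n/K)+2K.\tag{9}$$

**Step 1: Grouping repeated spacings.** Given a symmetric set $\mathcal T\subset\mathbb Z$ containing $0$, join sources $k$ and $k'$ when $c_k-c_{k'}$ or $c_k+c_{k'}$ lies in $\mathcal T$. Call a connected component *light* if it has at most $m$ sources, each with $|g_k|^2\le mb/K$. At most $2K/m$ components are not light.

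Start from $\mathcal T=\{0\}$. Whenever, for some integer $n$ and some sign, more than $\eta K$ ordered pairs in distinct light components satisfy $c_k\pm c_{k'}=n$, add $\pm n$ to $\mathcal T$.

The partners of a given $k$ share one frequency, so there are at most $m$ of them. Hence more than $\eta K/m^2$ components are joined to others, and the number of components falls by at least $\eta K/(2m^2)$. The process ends with $|\mathcal T|\le1+4m^2/\eta$. At that point, for every $n$ and either sign,
$$\#\{(k,k')\text{ in distinct light components}:c_k\pm c_{k'}=n\}\le\eta K.\tag{10}$$
We fix the choices so that $\mathcal T$ is a function of $X$.

For a union $T$ of components, let $X_T$ be the multiset of its pairs $(c_k,g_k)$. Given $\mathcal T$ and one *seed* frequency from each component of $T$, the multiset $X_T$ can be described in $CK$ nats. To do so, explore from the seeds, recording at each visited frequency which of its at most $2|\mathcal T|$ neighbors are occupied. Then record multiplicities and amplitudes. Note that $(X_T,\mathcal T)$ determines the division of $X_T$ into components.

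**Step 2: Choice of $V$.** Put $\rho=\ell/m+C_1$. Consider random unions $T$ of components that are jointly distributed with $(X,U)$ and contain all components that are not light. Choose one for which
$$\rho\,\mathbb E[\text{number of components in }T]-H(X_T|U,\mathcal T)\tag{11}$$
is within $1$ of its supremum. Compare it with the smallest admissible union, and apply (9) to the seeds of that union. This gives
$$H(X_T|U,\mathcal T)\le3K\ell/m+CK.$$

Let $r_T$ be the field of $T$, and let $r_j$ be the fields of the remaining components. For each of the functions $s_1=\sum_j|r_j|^2$ and $s_2=\sum_jr_j^2$, the Fourier coefficients have absolute sum at most $mb$. Round their real and imaginary parts toward zero to multiples of $\zeta$. In each function at most $mb/\zeta$ coefficients survive, and the squared $L^2$ error is at most $2\zeta mb$.

Denote the rounded pair by $\tilde s$, and put
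$$V=(\mathcal T,X_T,\tilde s).$$
Since $(X,T)$ determines $V$, we have $H(V|X)\le K\log2$. Moreover,
$$H(\mathcal T)+H(\tilde s)\le C\log2M\le C(\ell+\log2K).$$
For large $K_0$ it follows that $H(V|U)\le4K\ell/m+CK$, as (3) requires.

**Step 3: A product approximation.** Fix $|t|\le t_0$ and put $u_j=\mathrm{Re}(\bar t r_j)$. Then $|u_j|=O(K^{-1/2})$ and
$$\sigma^2:=\sum_ju_j^2=\tfrac12\mathrm{Re}\big(|t|^2s_1+\bar t^{\,2}s_2\big)\le t_0^2mb.$$
For $s\in[0,1]$, the product $\Pi_s=\prod_j(1+isu_j)$ is $O(1)$.

Let $\tilde\sigma^2$ be the positive part of the value of $\sigma^2$ computed from $\tilde s$, and set
$$\Phi_t=\exp\big(i\,\mathrm{Re}(\bar t r_T)-\tilde\sigma^2/2\big).$$
Since $e^{iu}=(1+iu)\exp(-u^2/2+O(|u|^3))$ for small $u$, a suitable choice of $\zeta$ and $K_0$ gives
$$\|F_t-\Phi_t\Pi_1\|=O(K^{-1/2}+\zeta^{1/2})\le\gamma.$$

Thus (7) follows if $v=\mathbb E[\Pi_1-1|U,V]$ satisfies $\mathbb E\|v\|^2\le\gamma^2$. We suppose otherwise and improve (11) by more than $1$.

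**Step 4: Many components correlate with $v$.** We have $\mathbb E\|v\|^2=\mathbb E\int\bar v(\Pi_1-\Pi_0)$. Differentiating $\Pi_s$ gives a deterministic $s\in[0,1]$ such that
$$\mathbb E\sum_j|y_j|>\gamma^2,\qquad y_j=\int\bar v\,u_j\prod_{l\ne j}(1+isu_l).$$

Since $|u/(1+isu)-u|\le u^2$, we have $y_j=\int\bar v\,\Pi_su_j+O(1/K)$. The functions $u_j$ have disjoint sets of frequencies, because $0\in\mathcal T$. Bessel's inequality therefore gives $\sum_j|y_j|^2=O(1/K)$.

Call $j$ *good* if $|y_j|\ge\gamma^2/(2K)$. The other components contribute at most $\gamma^2/2$ to $\sum_j|y_j|$. By Cauchy–Schwarz, the expected number of good components is at least $2\kappa K$, where $\kappa\in(0,1)$ depends only on $b,t_0,m,\gamma$.

**Step 5: A small sample locates them.** Put $p=\kappa/(2m)$. Sample the remaining components independently with probability $p$, and let $\xi_l$ be the indicators. Define
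$$W_\xi=\bar v\prod_l(1+is\xi_lu_l/p),\qquad y_j(\xi)=\int\bar v\,u_j\prod_{l\ne j}(1+is\xi_lu_l/p).$$
Then $\mathbb E_\xi y_j(\xi)=y_j$. Also $|W_\xi|\le\Gamma$, where $\Gamma=O(1)\exp(t_0^2mb/2p^2)$ does not depend on $\eta$.

The function $y_j(\xi)$ is affine in each $\xi_l$. For $l\neq j$, its slope depends on neither $\xi_j$ nor $\xi_l$. On the event $\xi_j=\xi_l=0$, which has probability $(1-p)^2$, that slope equals $(is/p)\int W_\xi u_ju_l$. The Efron–Stein inequality thus gives
$$\sum_j\mathrm{Var}_\xi\,y_j(\xi)\le\frac2p\,\mathbb E_\xi\sum_{j\ne l}\Big|\int W_\xi u_ju_l\Big|^2.$$

Each summand on the right is at most $O(K^{-2})\sum|\widehat W_\xi(\pm c_k\pm c_{k'})|^2$. Here the sum runs over the signs, the sources $k$ of component $j$, and the sources $k'$ of component $l$. By (10) and Parseval's identity,
$$\sum_j\mathrm{Var}_\xi\,y_j(\xi)=O\Big(\frac{\eta\Gamma^2}{pK}\Big).$$
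For small enough $\eta$, Chebyshev's inequality shows that on average at most $\kappa K$ good components have $|y_j(\xi)|<\gamma^2/(4K)$.

Define the list
$$\mathcal L=\Big\{n\in\mathbb Z:\max_\pm|\widehat W_\xi(\pm n)|\ge\frac{\gamma^2}{4t_0m\sqrt{mbK}}\Big\}.$$
Parseval's identity gives $|\mathcal L|\le CK$. If $\xi_j=0$, then $y_j(\xi)=\int W_\xi u_j$. So every component with $|y_j(\xi)|\ge\gamma^2/(4K)$ is either sampled or has a frequency in $\mathcal L$.

**Step 6: The improvement.** Add to $T$ every remaining component that is sampled or has a frequency in $\mathcal L$. The first term of (11) grows by at least
$$\rho\kappa K=\kappa K\ell/m+\kappa C_1K.$$

Given $(U,\mathcal T,X_T)$, we describe the added components in three stages.

1. Describe $\tilde s$, at cost $C(\ell+\log2K)$. This determines $v$.
2. Describe the sampled components, at cost $pK\ell+CK$ by (9) and Step 1. This determines $W_\xi$ and $\mathcal L$.
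3. Describe the other added components from seeds in $\mathcal L$, at cost $CK$ by (9) and Step 1.

The entropy in (11) therefore grows by at most $\kappa K\ell/(2m)+C_2(\ell+K)$, where $C_2$ depends on neither $C_1$ nor $K_0$. Take $C_1>(C_2+1)/\kappa$ and $K_0\ge2mC_2/\kappa$. Then (11) increases by more than $1$, a contradiction. ∎

## Appendix C: Proof of Theorem IV.1

Constants here may depend on the prior. Write $g_k=|g_k|e(\omega_k)$.

For a law $\nu$ on the disc of radius $\sum_k|g_k|$, let $\mathcal I(\nu)=I(z;z+w)$ with $z\sim\nu$. These laws form a weakly compact set on which $\mathcal I$ is continuous, and hence uniformly continuous.

Let $\nu_{\Lambda,\phi}$ be the law of $\sum_k|g_k|e(\phi_k+\chi_k)$, where $\chi$ is uniform on the subtorus $\{\Lambda\chi=0\}$. Then
$$J_\Lambda=\int\mathcal I(\nu_{\Lambda,\phi})\,d\phi.$$

**Upper bound in (a).** Fix $\Lambda$ and a basis of the lattice $\Lambda\cap\mathbb Z^K$. Let $Z$ list $a\cdot\psi$ and $a\cdot\omega\bmod1$ for the basis vectors $a$.

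At any position $x$, the vector $\phi=x\psi+\omega$ is uniform on the torus. Given $Z$, it is uniform on a coset of the subtorus. Hence $I(\beta;f|Z)=J_\Lambda$ for every sensor, and every array satisfies
$$I(\beta;f_{\mathcal S}|Z)\le NJ_\Lambda.\tag{12}$$

Let $V$ record each $a\cdot\psi$ to precision $1/(AN)$ and each $a\cdot\omega$ to precision $1/N$. Then $H(V)\le\dim\Lambda\cdot\log A+O(\log N)$.

For $x\in[0,A]$, two values of $Z$ with the same $V$ give cosets that differ by a translation of size $O(1/N)$. Convexity of relative entropy gives $I(Z;f|V)=O(N^{-2})$. Therefore
$$G(\mathcal S)\le H(V)+\sum_nI(\beta;f_n|V)\le\dim\Lambda\cdot\log A+NJ_\Lambda+O(\log N).$$

**Lower bound in (a).** Fix $\epsilon>0$. Discretize the scene with a small $\delta$, and take $V=V_\Lambda$ from Appendix B-B. Lemmas III.1 and III.3 give
$$G_N(\mu)\ge H(V)+NJ-\epsilon N-O(1).$$

The random subspace $\Lambda$ ranges over a finite set that does not depend on $N$. Since the directions have a bounded density, any value of $V$ with subspace $\Lambda_0$ has probability $O(A^{-\dim\Lambda_0})$. Thus
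$$H(V)\ge\mathbb E\dim\Lambda\cdot\log A-O(1).$$

The mean of $e(a\cdot\chi)$ over the subtorus is $\mathbf 1\{a\in\Lambda\}$. So (8) is the characteristic function of $\nu_{\Lambda,x\psi+\omega}$, up to a rounding error $O(\delta|t|)$ and a Taylor error that vanishes uniformly on $|t|\le t_0$ as $d\to\infty$.

By (7), the conditional law of the discrete field given $V$ is therefore close, on average, to $\nu_{\Lambda,x\psi+\omega}$ in the weak topology. Take $\delta$ small, then $t_0$ large, $\gamma$ small and $d$ large. Uniform continuity gives
$$J\ge\mathbb E\,\mathcal I(\nu_{\Lambda,x\psi+\omega})-\epsilon,$$
where $x$ is uniform on $[0,A]$ and independent of $(\Lambda,\psi,\omega)$.

For almost every $\psi$, Weyl's theorem shows that $x\psi+\omega$ becomes equidistributed as $A\to\infty$, uniformly in $\omega$. There are finitely many $\Lambda$, so $J\ge\mathbb EJ_\Lambda-\epsilon-o(1)$. This proves (a).

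**Achievability in (b).** Let $A=e^{RN}$. Choose $u\in(R/R^\star,1)$ and put $N'=\lfloor uN\rfloor$. By (a), both $G_N(\mu)$ and $G_{N'}(\mu)$ equal $K\log A+o(N)$. By submodularity, $G_n(\mu)$ is concave in $n$. Hence $G_{N+1}(\mu)-G_N(\mu)\to0$.

Draw the estimate $\beta'$ from the posterior given the $N$ readings, and let $r'$ be its field. By Pinsker's inequality and the triangle inequality, the laws of a fresh reading under $\beta$ and $\beta'$ have vanishing mean total variation distance. The fields are bounded, so
$$\mathbb E\,\frac1A\int_0^A|r-r'|^2dx\to0.\tag{13}$$

Both scenes follow the prior. With probability tending to one, the directions within each are at least $A^{-1/2}$ apart. Exponentials whose frequencies differ by $s$ have correlation at most $1/(\pi As)$ on the aperture.

Suppose some $\psi_k$ is more than $1/A$ from all directions of $\beta'$. At most one of those directions is within $A^{-1/2}/3$ of it. The remaining exponentials are asymptotically orthogonal to this pair, or to the exponential of $\psi_k$ alone if there is no such direction. The normalized integral in (13) is then at least $(1-\pi^{-2})|g_k|^2-o(1)$. So this event has vanishing probability, and the separation makes the resulting matching a bijection.

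**Converse in (b).** Fix $\Lambda\ne\mathbb R^K$, and let $p_N$ be the success probability of any array and estimator. If the readings were independent of $\beta$ given $Z$, the success probability would be $O(e^{-RN(K-\dim\Lambda)})$. This follows by integrating the bounded density along the fibers orthogonal to $\Lambda$. Data processing and (12) give
$$p_N\big(RN(K-\dim\Lambda)-O(1)\big)\le NJ_\Lambda+\log2.$$
Taking the infimum over $\Lambda$ gives $\limsup p_N\le R^\star/R<1$. ∎

## References

[1] G. Shulkind, S. Jegelka and G. W. Wornell, "Sensor array design through submodular optimization," arXiv:1705.06616.

[2] G. L. Nemhauser, L. A. Wolsey and M. L. Fisher, "An analysis of approximations for maximizing submodular set functions I," *Math. Program.*, 1978.

[3] M. I. Skolnik, J. W. Sherman and F. C. Ogg, "Statistically designed density-tapered arrays," *IEEE Trans. Antennas Propag.*, 1964.

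[4] Y. T. Lo, "A mathematical theory of antenna arrays with randomly spaced elements," *IEEE Trans. Antennas Propag.*, 1964.

[5] M. Rudelson and R. Vershynin, "Sparse reconstruction by convex relaxation: Fourier and Gaussian measurements," arXiv:math/0602559.

[6] G. Tang, B. N. Bhaskar, P. Shah and B. Recht, "Compressed sensing off the grid," *IEEE Trans. Inf. Theory*, 2013.

[7] P. Indyk and M. Kapralov, "Sample-optimal Fourier sampling in any constant dimension, Part I," arXiv:1403.5804.

[8] J. Scarlett and V. Cevher, "Limits on support recovery with probabilistic models: An information-theoretic framework," arXiv:1501.07440.

[9] G. Reeves, J. Xu and I. Zadik, "The all-or-nothing phenomenon in sparse linear regression," arXiv:1903.05046.

[10] A. Tulino, G. Caire, S. Verdú and S. Shamai, "Support recovery with sparsely sampled free random matrices," arXiv:1208.5269.

[11] G. Calinescu, C. Chekuri, M. Pál and J. Vondrák, "Maximizing a submodular set function subject to a matroid constraint," *Proc. IPCO*, 2007.

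[12] S. Agrawal, Y. Ding, A. Saberi and Y. Ye, "Price of correlations in stochastic optimization," *Oper. Res.*, 2012.

[13] P. Gács and J. Körner, "Common information is far less than mutual information," *Probl. Control Inf. Theory*, 1973.

[14] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, 2008.

[15] D. Saxton and A. Thomason, "Hypergraph containers," *Invent. Math.*, 2015; J. Balogh, R. Morris and W. Samotij, "Independent sets in hypergraphs," *J. Amer. Math. Soc.*, 2015.

[16] S. Chatterjee and A. Dembo, "Nonlinear large deviations," *Adv. Math.*, 2016.

[17] D. L. McLeish, "Dependent central limit theorems and invariance principles," *Ann. Probab.*, 1974.

[18] A. D. Wyner, "Bounds on communication with polyphase coding," *Bell Syst. Tech. J.*, 1966.

[19] S. H. Lim, C. Feng, A. Pastore, B. Nazer and M. Gastpar, "A joint typicality approach to compute–forward," *IEEE Trans. Inf. Theory*, 2018.
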